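# Sharp Size Requirements for Scale-time Equivalence on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-time equivalence says that a small model trained for longer reproduces a large model. How small can the small model be, if it must do so over an entire training run? We answer this for convex losses in the random subspace model of Boopathy and Fiete, which has $p$ trainable parameters and $r$ output dimensions. Up to logarithmic factors, the worst-case distance to the infinitely large model is $(r/p)^{1/2}$ for quadratic losses, $(r^2/p)^{1/4}$ for a convex loss fixed in advance, and $(r^3/p)^{1/4}$ when one random model must serve all convex losses. The upper bounds depend only doubly logarithmically on the smaller of the training time and the condition number. The matching lower bounds use exponentially ill-conditioned losses and hold for the converged solutions, so no change of training time removes the gap. The proofs combine a bound on the fluctuations of convex gradient flows, recent estimates for non-symmetric convex bodies, and a convex loss that turns small oscillations into a permanent drift.

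## 1 Introduction

Large models are expensive, and it is useful to know when a smaller one can stand in for them. Boopathy and Fiete (2024) proposed that size and training time are interchangeable. In a random subspace model, they proved that the function learned with $p$ parameters after time $t$ depends approximately on $pt$ alone. Their error bound is $p^{-1/2}$ times a factor exponential in $pt$, so it covers training progress of order $\log p$.

This leaves the price of the trade undetermined. How many parameters are necessary and sufficient to follow the large model to convergence? One might expect $p\gg r$ to be enough, since the kernel of the small model is then close to its limit in operator norm. That is correct for squared error. For other convex losses, both the dependence on $r$ and the rate in $p$ change.

Our contributions are as follows.

- We determine the worst-case discrepancy in three settings, up to logarithmic factors:

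| Losses | Discrepancy | Size for accuracy $\delta$ |
|---|---|---|
| Quadratic | $(r/p)^{1/2}$ | $r/\delta^2$ |
| One convex loss, fixed in advance | $(r^2/p)^{1/4}$ | $r^2/\delta^4$ |
| All convex losses at once | $(r^3/p)^{1/4}$ | $r^3/\delta^4$ |

- We show that below these sizes the two models can both minimize the loss and still end at different solutions.
- We show that independence between the loss and the model saves a factor of $r$ in size. For quadratic losses it saves nothing.

The first row is elementary and serves as a baseline. The other two are the main results.

## 2 Related work

### 2.1 Random subspace and random feature models

Li et al. (2018) and Larsen et al. (2022) studied how large a random subspace must be to reach a low loss. In our setting every output is reachable once $p\ge r$, and the issue is which output training selects. Bodin and Macris (2021) and Bordelon et al. (2024) computed the dynamics of random feature models under squared error, where the flow is linear. The closest result to ours is Theorem 1 of Boopathy and Fiete (2024). It allows nonconvex losses, but it is limited to short runs and has no accompanying lower bound.

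### 2.2 Geometry of convex gradient flows

The usual way to compare convex flows is to multiply the size of a perturbation by the length of a trajectory; Daniilidis and Drusvyatskiy (2023) use length in a related stability problem. The length is at most $e^{O(r\log r)}$ (Manselli and Pucci, 1991), and Gupta et al. (2021) give bounds in terms of the condition number. We instead bound the area swept by two trajectories. We do so by counting fluctuations, in the tradition of Young (1936) and Lépingle (1976), and length then enters only through its logarithm.

For a fixed loss we also use mean-norm and mean-width estimates for isotropic convex bodies (Milman, 2015; Bizeul and Klartag, 2025; Bizeul, 2026). Our use of centroids with a volume potential follows an idea from nested convex body chasing (Argue et al., 2019).

The lower bounds use the sweeping process of Moreau (1977) and a path through successive basis vectors, as in Baillon (1978) and Hundal (2004). They also use a helix (von Neumann and Schoenberg, 1941) with randomly sampled frequencies (Bourgain, 1984; Rahimi and Recht, 2007). Durand-Cartagena and Lemenant (2019) realize a single curve as a convex gradient trajectory. We need one loss that controls the trajectories of many preconditioners.

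## 3 Scale-time equivalence over a whole training run

### 3.1 Random subspace model

The model output is $\alpha=K(R\theta+\beta_0)$. Here $K\in\mathbb R^{r\times P}$ is fixed with full row rank, and $R\in\mathbb R^{P\times p}$ has independent standard Gaussian entries. Starting from zero, $\theta$ follows gradient flow on $L(\alpha)$ with learning rate $\eta$. Scale-time equivalence compares $\alpha_t$ with $A_{pt}$, where $\dot A=-\eta KK^T\nabla L(A)$ and $A_0=K\beta_0$.

Put $S=(KK^T)^{1/2}$, $f(v)=L(Sv)$, $x_s=S^{-1}A_{s/\eta}$ and $y_s=S^{-1}\alpha_{s/(\eta p)}$. Then

$$\dot x=-\nabla f(x),\qquad \dot y=-W\nabla f(y),\qquad y_0=x_0,\qquad W=\tfrac1pGG^T, \tag{1}$$

where $G=S^{-1}KR$ is an $r\times p$ standard Gaussian matrix. At $s=\eta pt$ we have $|\alpha_t-A_{pt}|\le\|K\|\,|y_s-x_s|$, with equality when $KK^T=I$. From now on we use only (1), and the other letters above are free for reuse.

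A *task* consists of a convex $f$ with $h$-Lipschitz gradient, a point $x_0$ within distance 1 of a minimizer, and a horizon $\tau\in(0,\infty]$. Other initial distances follow by rescaling. Let $\mu\ge0$ satisfy $f-\min f\ge\frac\mu2\operatorname{dist}^2(\cdot,\arg\min f)$; the choice $\mu=0$ is always allowed. The *stiffness* and the *discrepancy* are

$$H=h\min\{\tau,1/\mu\},\qquad \Delta=\sup_{0\le s<\tau}|y_s-x_s|.$$

We assume $H<\infty$. This covers every finite run, and also infinite runs on losses with a finite condition number $h/\mu$. Minimizers need not be unique. Throughout, $c$ and $C$ are positive absolute constants.

### 3.2 Three sufficient model sizes

**Theorem 1.** *Let $r\ge2$ and $p\ge Cr$. There is an event $\mathcal G$, depending only on $W$ and of probability at least $1-2e^{-r}$, with the following properties.*

*(a) On $\mathcal G$, every quadratic task has $\Delta^2\le Cr/p$, and every task has $\Delta^2\le C(r/p)\log(H+16)$.*

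*(b) Every task chosen independently of $W$ satisfies*
$$\mathbb E[\Delta^2\mathbf 1_{\mathcal G}]\le C\mathcal L^3\sqrt{r^2/p},\qquad \mathcal L=\log p+\log\log(H+16).$$

*(c) On $\mathcal G$, all tasks simultaneously satisfy*
$$\Delta^2\le C\sqrt{r^3/p}\,\log\log(H+16).$$

The proof is in Appendix A. Convexity prevents an existing error from growing by itself. New error is created when $y$ oscillates in step with $(W-I)x$. At each spatial scale, the squared sizes of the oscillations of a convex flow sum to $O(r)$. Since $\|W-I\|$ is of order $\sqrt{r/p}$, this gives (c).

For a fixed loss, $y$ would have to oscillate in random directions. The sublevel sets must then be wide in many directions at once, and wide sublevel sets limit how far the flow can travel. This saves a factor $\sqrt r$ and gives (b).

## 4 When training time cannot replace scale

All three rates are attained.

**Theorem 2.** *Let $p\ge Cr$ and $r\ge C\log^3p$.*

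*(a) There is a quadratic task for which $\Delta\ge c\sqrt{r/p}$ with probability at least $1-1/p$.*

*(b) There is a deterministic task with $\tau=\infty$ and $H\le e^p$ such that, with probability at least $1-1/p$,*
$$|y_\infty-x_\infty|\ge c\min\Big\{1,\frac{r^2}{p\log^3p}\Big\}^{1/4}.$$

*(c) With probability at least $1-1/p$, there is a task, depending on $W$, with $\tau=\infty$, $H\le e^p$ and*
$$|y_\infty-x_\infty|\ge c\min\Big\{1,\frac{r^3}{p\log^6p}\Big\}^{1/4}.$$

The proof is in Appendix B. For $H\le e^p$ we have $\mathcal L=O(\log p)$, so the two theorems match up to powers of $\log p$ on this class.

In (b) and (c), the loss drags a narrow cone along a winding curve. The large model stays at the tip. The small model is shaken sideways, and each contact with the wall pushes it further along the axis. Nothing pushes it back, so the displacement survives at convergence.

## 5 Discussion

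Accuracy of the kernel does not by itself guarantee scale-time equivalence. With $r\ll p\ll r^2/\log^3p$, the kernel is nearly exact and a fixed convex loss can still separate the two models by a constant. If the same small model must reproduce the large one on every convex task, it can support only about $p^{1/3}$ output dimensions. Boopathy and Fiete also use a cube root, as a heuristic count of effective network parameters. That is a different quantity, and we claim no connection.

The results have limits. By Theorem 1(a), the fourth-root rates require very stiff tasks, and they should not be read as typical behavior. We do not determine the sharp rate at intermediate stiffness, or whether the factor $\log\log H$ can be removed. Some lower bound on $r$ in Theorem 2 is necessary, because for fixed $r$ the length bound of Manselli and Pucci restores the rate $p^{-1/2}$. Finally, the theorems concern the random subspace model and make no claim about networks that learn features.

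## A Proof of Theorem 1

Write $F=W-I$, $B=W^{-1}$, $E=B-I$ and $|v|_B^2=\langle v,Bv\rangle$. Let
$$\mathcal G=\{\|F\|,\|E\|\le\epsilon\},\qquad \epsilon=C\sqrt{r/p}\le\tfrac12 .$$
The standard singular value bounds for Gaussian matrices give $\mathbb P(\mathcal G)\ge1-2e^{-r}$. All pathwise estimates below are on $\mathcal G$. Those for $y$ also apply to $x$, which is the case $W=I$. Translate so that $f(0)=\min f=0$ and $|x_0|\le1$.

**Basic estimates.** For every $v$, convexity gives

$$-\frac{d}{ds}\tfrac12|y_s-v|_B^2=\langle\nabla f(y_s),y_s-v\rangle\ge f(y_s)-f(v). \tag{2}$$

Taking $v=0$ yields $|y_s|\le2$ and $\int_0^\infty f(y_s)\,ds\le1$. Since $\frac d{ds}f(y_s)=-|\dot y_s|_B^2$, it follows that

$$f(y_s)\le1/s,\qquad \int_0^\infty s|\dot y_s|_B^2\,ds\le1. \tag{3}$$

We claim that

$$\int_0^\tau|\nabla f(y_s)|\,ds\le\Lambda:=C\sqrt{\log(H+16)}, \tag{4}$$

where we take $\Lambda\ge2$. Before time $1/h$, the integrand is at most $2h$. Between $1/h$ and $\min\{\tau,1/\mu\}$, use (3) and Cauchy–Schwarz. For later times, convexity and quadratic growth give $|\nabla f|^2\ge\mu f/2$. Hence $-\frac d{ds}\sqrt{f(y_s)}\ge c\sqrt\mu\,|\nabla f(y_s)|$, and the integral after $1/\mu$ is at most $C$ by (3).

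Monotonicity of $\nabla f$ gives

$$\frac d{ds}\tfrac12|y-x|^2\le\langle x-y,F\nabla f(y)\rangle. \tag{5}$$

Thus $\Delta\le\epsilon\Lambda$, which is the second claim in (a).

**Quadratic losses.** If $\nabla f(v)=Qv$, then $\dot y=-Qy-E\dot y$, so
$$y_t-x_t=-\int_0^te^{-(t-s)Q}E\dot y_s\,ds.$$
The part over $[t/2,t]$ is at most $C\epsilon$ by (3). On $[0,t/2]$, integrate by parts and use $\|Qe^{-(t-s)Q}\|\le2/t$. This part is also at most $C\epsilon$, proving (a).

**Counting fluctuations.**

**Lemma 1.** *The increments $d_1,\dots,d_n$ of $y$ over any $n$ non-overlapping time intervals satisfy $\sum_i|d_i|\le C\sqrt{rn}$.*

*Proof.* Order the intervals $[a_i,b_i]$ by time. For $t\ge b_i$ put
$$u_i(t)=\tfrac12\big(|y_{a_i}-y_t|_B^2-|y_{b_i}-y_t|_B^2\big).$$
By (2), $s\mapsto|y_s-y_t|_B$ is nonincreasing on $[0,t]$. Hence $u_i(t)\ge0$ and $\sum_{i:\,b_i\le t}u_i(t)\le C$. For $i<j$,
$$\langle d_i,Bd_j\rangle=u_i(b_j)-u_i(a_j).$$
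Therefore $\sum_{i<j}|\langle d_i,Bd_j\rangle|\le C$ for each $j$. It follows that $|\sum_i\pm d_i|^2\le Cn$ for every choice of signs. So $\sum_i|\langle g,d_i\rangle|\le C\sqrt n\,|g|$ for every $g$. Average over a standard Gaussian $g\in\mathbb R^r$. ∎

**Reduction to an area.** The matrix $FB$ is symmetric, and $-\langle y,F\nabla f(y)\rangle=\frac d{ds}\frac12\langle y,FBy\rangle$. Integrating (5) gives
$$\tfrac12|y_T-x_T|^2\le C\epsilon+\int_0^T\langle Fx_s,\nabla f(y_s)\rangle\,ds.$$

For $k\ge0$, let $x^{(k)}$ be the step function that starts at $x_0$ and is reset to $x_s$ whenever its distance from $x_s$ reaches $2^{-k}$. By Lemma 1 it has at most $Cr4^k$ steps. Put $x^{(-1)}=0$ and $\xi^{(k)}=x^{(k)}-x^{(k-1)}$. Then $|\xi^{(k)}|\le3\cdot2^{-k}$, and $\xi^{(k)}$ also has at most $Cr4^k$ steps. With $k_*=\lceil\log_2\Lambda\rceil$, (4) gives

$$\tfrac12|y_T-x_T|^2\le C\epsilon+\sum_{k=0}^{k_*}J_k(T),\qquad J_k(T)=\int_0^T\langle F\xi^{(k)}_s,\nabla f(y_s)\rangle\,ds. \tag{6}$$

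The integral of $\nabla f(y)$ over an interval is $-B$ times the increment of $y$. A second use of Lemma 1 gives
$$J_k(T)\le C\epsilon2^{-k}\sqrt{r\cdot r4^k}=C\epsilon r.$$
This proves (c).

For (b), fix the task. We may assume $p\ge r^2$, since otherwise the claim follows from $\Delta\le3$. We may also assume $f(x_0)>0$ and, by monotone convergence, $\tau<\infty$. Then $f(y_s)$ is positive and strictly decreasing.

**Choosing centers.** For $0\le\ell\le f(x_0)$ define
$$D_\ell=\{v:|v|\le2,\ f(v)\le\ell\}+\{v:|v|\le1/\Lambda\},$$
and define the random affine functions
$$\varphi_s(v)=\langle\nabla f(y_s),y_s-v\rangle+|\nabla f(y_s)|/\Lambda .$$
By (2), $\varphi_s\ge0$ on $D_\ell$ whenever $f(y_s)\ge\ell$. By (2) and (4), for $|v|\le3$ the integral of $\varphi_s(v)$ over any subinterval of $[0,\tau]$ has absolute value at most a constant $C_1$. Set
$$\Phi_\ell(v)=1+C_1+\mathbb E\Big[\mathbf 1_{\mathcal G}\int_0^\tau\varphi_s(v)\mathbf 1\{f(y_s)\le\ell\}\,ds\Big],$$
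$$\widetilde D_\ell=\{(v,v')\in D_\ell\times\mathbb R^r:\ |v'|\le\Phi_\ell(v)\}.$$
The function $\Phi_\ell$ is deterministic and affine, with values in $[1,C]$ for $|v|\le3$. If $\ell'<\ell$, then $\Phi_\ell\ge\Phi_{\ell'}$ on $D_{\ell'}$. So the $\widetilde D_\ell$ are nested convex bodies in $\mathbb R^{2r}$, and their volumes differ by a factor at most $(C\Lambda)^r$.

These volumes are continuous in $\ell$. Indeed, $\Phi_\ell$ is continuous by dominated convergence. The set $D_\ell$ is Hausdorff continuous from the right by compactness, and from the left because $f(tv)\le tf(v)$ for $0\le t\le1$. We can therefore choose
$$f(x_0)=\ell_0>\dots>\ell_N=0,\qquad N\le Cr\mathcal L,$$
so that consecutive volumes differ by a factor at most 2. Abbreviate the index $\ell_j$ to $j$.

Let $V$ be the first component of a uniform point of $\widetilde D_j$, and put $c_j=\mathbb EV$. The density of $V$ on $D_j$ is proportional to $\Phi_j^r$. By Bernoulli's inequality,
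$$2\ge\mathbb E\Big(\frac{\Phi_{j-1}(V)}{\Phi_j(V)}\Big)^r\ge1+cr\,(\Phi_{j-1}-\Phi_j)(c_j).$$
The random intervals $\mathcal T_j=\{s\le\tau:\ell_j<f(y_s)\le\ell_{j-1}\}$ partition $[0,\tau]$. Summing the last inequality over $j$ gives

$$\mathfrak m:=\sum_j\int_{\mathcal T_j}\varphi_s(c_j)\,ds,\qquad \mathbb E[\mathfrak m\mathbf 1_{\mathcal G}]\le CN/r\le C\mathcal L. \tag{7}$$

Every integrand in (7) is nonnegative.

**Splitting the output space.** Write $\|\cdot\|_D$ for the gauge of a convex body, $h_D$ for its support function, and $g$ for a standard Gaussian vector. We use the following result (Bizeul, 2026, Theorems 1.1 and 1.4, building on Bizeul and Klartag, 2025). If the uniform measure on a convex body $D\subset\mathbb R^n$ has mean zero and identity covariance, then

$$\mathbb E\|g\|_D\le C\sqrt{\log n},\qquad \mathbb E\,h_D(g)\le Cn\sqrt{\log n}. \tag{8}$$

No symmetry is required. We also use that the mean of a convex function of a centered Gaussian increases with its covariance.

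**Lemma 2.** *For each $j\ge1$ and $\vartheta>0$ there is a deterministic orthogonal projection $\Pi$ with*
$$\mathbb E\|\Pi g\|_{D_j-c_j}\le C\sqrt{\mathcal L}/\vartheta,\qquad \mathbb E\,h_{D_{j-1}-D_{j-1}}(\Pi^\perp g)\le C\vartheta r\sqrt{\mathcal L}.$$

*Proof.* Let $\widetilde\Sigma_j$ be the covariance of the uniform measure on $\widetilde D_j$. A log-concave density on the line with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). If a marginal of $\widetilde D_{j-1}$ has variance $\sigma^2$, the same marginal of $\widetilde D_j$ therefore has density at most $2/\sigma$, and so variance at least $\sigma^2/48$. Thus $\widetilde\Sigma_{j-1}\preceq48\widetilde\Sigma_j$.

Let $\pi(v,v')=v$ and $\Sigma=\pi\widetilde\Sigma_j\pi^T$. Projecting both a body and a vector does not increase the gauge. So (8), applied to $\widetilde D_j$, gives
$$\mathbb E\|\Sigma^{1/2}g\|_{D_j-c_j}\le C\sqrt{\mathcal L}.$$
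Also $\pi^T\Sigma^{-1}\pi\preceq\widetilde\Sigma_j^{-1}\preceq48\widetilde\Sigma_{j-1}^{-1}$. So (8), applied to $\widetilde D_{j-1}$, gives
$$\mathbb E\,h_{D_{j-1}-D_{j-1}}(\Sigma^{-1/2}g)\le Cr\sqrt{\mathcal L}.$$
Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\vartheta^2$. Then $\Pi\preceq\Sigma/\vartheta^2$ and $\Pi^\perp\preceq\vartheta^2\Sigma^{-1}$, and both claims follow. ∎

Apply Lemma 2 with $\vartheta=2^{-k}/r$, and put
$$N^1_{jk}(v)=\|\Pi v\|_{D_j-c_j},\qquad N^2_{jk}(v)=h_{D_{j-1}-D_{j-1}}(\Pi^\perp v).$$

**Using independence.** For a deterministic $\xi\ne0$, conditioning on $G^T\xi$ gives

$$F\xi=\beta\xi+\zeta,\qquad \beta=\chi^2/p-1,\qquad \zeta=(\chi/p)\,|\xi|\,g_\xi, \tag{9}$$

where $\chi^2$ is chi-squared with $p$ degrees of freedom and $g_\xi$ is standard Gaussian on $\xi^\perp$. On $\mathcal G$ we have $\chi^2\le3p/2$ and $|\zeta|\le\epsilon|\xi|$.

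Each $N^i_{jk}$ is nonnegative and sublinear. It dominates $\langle u,\cdot\rangle_+$ for every subgradient $u$ at zero, so its Lipschitz constant is at most $\sqrt{2\pi}\,\mathbb EN^i_{jk}(g)$. The values of the $\xi^{(k)}$ are deterministic, and there are at most $e^{C\mathcal L}$ triples $(j,k,\xi)$.

Gaussian concentration, the chi-squared tail bound and a union bound now give an event $\mathcal G'\subset\mathcal G$ with $\mathbb P(\mathcal G\setminus\mathcal G')\le1/p$. On it, for all $j$, all $k\le k_*$ and all nonzero values $\xi$ of $\xi^{(k)}$,

$$|\beta|\le C\sqrt{\mathcal L/p},\qquad N^1_{jk}(\zeta)\le\frac{C\mathcal Lr}{\sqrt p},\qquad N^2_{jk}(\zeta)\le\frac{C\mathcal L4^{-k}}{\sqrt p}. \tag{10}$$

**Summing over scales.** Work on $\mathcal G'$ and fix $k$ and $T$. Cut $[0,T]$ at the jumps of $\xi^{(k)}$ and the endpoints of the $\mathcal T_j$. This gives $n_k\le Cr(4^k+\mathcal L)$ intervals.

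On such an interval $I\subset\mathcal T_j$, let $\xi$ be the value of $\xi^{(k)}$, and put
$$\Gamma_I=\int_I\nabla f(y_s)\,ds,\qquad \mathfrak m_I=\int_I\varphi_s(c_j)\,ds.$$
Since $\varphi_s\ge0$ on $D_j$, we have $\langle\Gamma_I,v-c_j\rangle\le\mathfrak m_I$ for all $v\in D_j$. Since $-W\Gamma_I$ is an increment of $y$, we have $W\Gamma_I\in D_{j-1}-D_{j-1}$. Hence

$$\begin{aligned}\langle F\xi,\Gamma_I\rangle&=\langle\Pi\zeta,\Gamma_I\rangle+\langle\Pi^\perp\zeta,W\Gamma_I\rangle-\langle\Pi^\perp\zeta,F\Gamma_I\rangle+\beta\langle\xi,\Gamma_I\rangle\\&\le\mathfrak m_IN^1_{jk}(\zeta)+N^2_{jk}(\zeta)+(\epsilon^2+|\beta|)\,|\xi|\,|\Gamma_I|.\end{aligned}$$

Now $\sum_I\mathfrak m_I\le\mathfrak m$, and $\sum_I|\Gamma_I|\le C\sqrt{rn_k}$ by Lemma 1. Also $\epsilon^2\le C/\sqrt p$, because $p\ge r^2$. With (10),
$$J_k(T)\le\frac{C\mathcal Lr}{\sqrt p}\big(\mathfrak m+1+4^{-k}\mathcal L\big).$$
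There are at most $C\mathcal L$ scales, so (6) gives $\Delta^2\le C\mathcal L^2(\mathfrak m+1)r/\sqrt p$ on $\mathcal G'$. Take expectations, using (7) and the bound $\Delta\le3$ on $\mathcal G\setminus\mathcal G'$. This proves (b). ∎

## B Proof of Theorem 2

We keep the notation $F,B,E,\epsilon,\mathcal G$.

**Quadratic losses.** Take $f(v)=|v|^2/2$ and $|x_0|=1$. On $\mathcal G$,
$$|y_1-x_1|=|(e^{-W}-e^{-1}I)x_0|\ge c|Fx_0|.$$
By (9), this is at least $c\sqrt{r/p}$ outside an event of probability $e^{-cr}$. This proves (a).

**From moving sets to a loss.** Let $(V_t)_{0\le t\le M}$ be nonempty compact convex sets, $\Gamma$-Lipschitz in Hausdorff distance, whose union has diameter at most $C$. Assume $\Gamma M\ge1$ and fix $x_0\in V_0$. Moreau's existence theorem (1977), applied in the inner product given by $B$, provides a $C\Gamma$-Lipschitz curve $\hat y_s\in V_s$ starting at $x_0$ such that, for almost every $s$,

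$$\langle B\dot{\hat y}_s,v-\hat y_s\rangle\ge0\quad\text{for all }v\in V_s. \tag{11}$$

Call $\hat y$ *admissible* if (11) also holds for all $v\in V_t$ with $t>s$.

**Lemma 3.** *For every integer $N\ge\Gamma M$ there is a convex loss with $h/\mu\le(CN)^{2N}$, depending only on $(V_t)$ and $N$, with the following property. Whenever $\|W-I\|\le\frac12$ and the corresponding $\hat y$ is admissible, the flow $\dot y=-W\nabla f(y)$ from $x_0$ satisfies $|y_\infty-\hat y_M|\le C\Gamma M/\sqrt N$.*

*Proof.* Put $t_k=kM/N$, $\delta=\Gamma M/N$ and $P_k=\operatorname{conv}\bigcup_{t\ge t_k}V_t$. Let $d_0=\max\{1,\operatorname{diam}P_0\}$ and $q=\delta^2/(2d_0^2)$. Define
$$f=\tfrac12\sum_{k=1}^Nq^k\operatorname{dist}^2(\cdot,P_k).$$
Its minimizer set is $P_N$, and we can take $h=1$ and $\mu=q^N$. With $\ell_k=q^k\delta^2/2$, we have $f\le\ell_k$ on $P_k$. Conversely, $f(v)\le\ell_k$ implies $\operatorname{dist}(v,P_k)\le\delta$.

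Let $Y_0=x_0$, let $Y_k$ be the first point of the flow at which $f\le\ell_k$, and put $\hat Y_k=\hat y_{t_k}$. By (2), $|Y_k-\hat Y_k|_B\le|Y_{k-1}-\hat Y_k|_B$. Choose $v\in P_k$ within $2\delta$ of $Y_{k-1}$. Admissibility gives $|v-\hat Y_k|_B\le|v-\hat Y_{k-1}|_B$. Therefore
$$|Y_{k-1}-\hat Y_k|_B^2-|Y_{k-1}-\hat Y_{k-1}|_B^2\le2\langle Y_{k-1}-v,B(\hat Y_{k-1}-\hat Y_k)\rangle\le C\delta^2.$$
Summing gives $|Y_N-\hat y_M|_B^2\le CN\delta^2$. The point $\hat y_M$ is a minimizer, so this distance does not increase afterwards. The limit $y_\infty$ exists by (4). ∎

**A helix in few dimensions.** Fix $n\ge10$ and put $w(u)=\min\{1,nu\}$.

**Lemma 4.** *There is a curve $\psi:\mathbb R\to\mathbb R^m$ with $m\le C\log^3n$ whose first two coordinates are $(\cos nt,\sin nt)/(2\sqrt n)$, and such that*
$$|\dot\psi|\le C\sqrt n,\qquad \langle\psi_s,\psi_t\rangle=k(t-s),\qquad 1\le k\le k(0)\le C,\qquad -k'\ge w/4\ \text{ on }[0,2].$$

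*Proof.* Put $J=\log(10n)$ and $l_*=\lceil CJ^3\rceil$. Sample $\omega_1,\dots,\omega_{l_*}$ independently with density $1/(J\omega)$ on $[1/10,n]$, and let $\phi(u)=(J/l_*)\sum_l\sin\omega_lu$. For $1/n\le u\le2$,
$$\mathbb E\phi(u)=\int_{u/10}^{nu}\frac{\sin v}{v}\,dv\ge0.9-0.2.$$
The function $\phi$ is $Jn$-Lipschitz. Hoeffding's inequality on a grid of spacing $1/(10Jn)$ gives $\phi\ge1/2$ on $[1/n,2]$ with probability greater than $1/2$. By Markov's inequality, with probability at least $1/2$,
$$\frac J{l_*}\sum_l\omega_l^{-1}\le40\quad\text{and}\quad\frac J{l_*}\sum_l\omega_l\le4n.$$
Fix a sample with all three properties. Concavity of $\phi$ on $[0,1/n]$ gives $\phi\ge w/2$ on $[0,2]$.

To the two prescribed coordinates, append the pairs $\sqrt{J/(l_*\omega_l)}\,(\cos\omega_lt,\sin\omega_lt)$ and one constant coordinate $\sqrt{42}$. Then $-k'(u)=\phi(u)+\frac14\sin nu$, and all claims follow. ∎

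**The reference curve.** Let $M\ge1$ be an integer and let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^{M+1}$. For $t\in[j,j+1]\subset[0,M]$ put
$$\sigma_t=\cos\tfrac{\pi(t-j)}2\,e_j+\sin\tfrac{\pi(t-j)}2\,e_{j+1},\qquad b_t=1-\frac t{2M},\qquad \gamma_t=b_t\,\sigma_t\otimes\psi_t .$$
This curve lies in $\mathcal X=\mathbb R^{M+1}\otimes\mathbb R^m$.

For $s<t$ write $u=t-s$, $w=w(u)$, $\kappa=\langle\sigma_s,\sigma_t\rangle$ and $\kappa'=\langle\dot\sigma_s,\sigma_t\rangle$. Both $\kappa$ and $\kappa'$ are nonnegative, and they vanish for $u>2$. We have $|\gamma|\le C$, $|\dot\gamma|\le C\sqrt n$ and $|\gamma_t-\gamma_s|\le Cw$. Moreover,

$$\begin{aligned}\langle\dot\gamma_s,\gamma_t-\gamma_s\rangle&=b_sb_t\big(\kappa'k(u)-\kappa k'(u)\big)+\frac{b_sk(0)-b_t\kappa k(u)}{2M}\\&\ge\frac{\kappa'}4+\frac{\kappa w}{16}+\frac{1-\kappa}{4M}\ \ge\ \frac{\mathcal S}{32},\qquad \mathcal S:=\kappa'+\Big(\kappa+\frac1M\Big)w.\end{aligned} \tag{12}$$

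Let $\xi_t=(\xi^1_t,\xi^2_t)$ be the part of $\gamma_t$ that comes from the first two coordinates of $\psi$. It satisfies

$$|\xi_t-\xi_s|\le Cw/\sqrt n,\qquad \cos(nt)\,\dot\xi^2_t-\sin(nt)\,\dot\xi^1_t=\tfrac12\sqrt n\,b_t\sigma_t. \tag{13}$$

**The moving cone.** Suppose $\mathbb R^r$ contains an orthogonal sum $\mathcal X\oplus\mathcal U\oplus\mathbb Re$ with $|e|=1$. Let $E_1$ be the compression of $E$ to this subspace, with $\|E_1\|\le\epsilon_1$. For $\lambda\in\{M^{-1/2},1\}$ set
$$n=\lambda/\epsilon_1,\qquad \eta=\epsilon_1\lambda M.$$
Then $n\ge1/\eta$ and $\epsilon_1\le\eta$. Let $U_t:\mathbb R^d\to\mathcal U$ be a Lipschitz family of linear isometries with $U^T\dot U=0$ and $\|\dot U\|\le2n$.

**Lemma 5.** *Let $A\ge1$ be an absolute constant. Assume that $\mathcal G$ holds and that, for all noninteger $s$, all $t>s$ and all $j=0,\dots,M-1$,*

$$\lambda^2\|\dot U_s^TU_t\|\le An\mathcal S, \tag{H1}$$

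$$|\langle E_1\dot\gamma_s,\gamma_t-\gamma_s\rangle|+\frac{\lambda}{\sqrt n}\,|\dot U_s^TE_1(\gamma_t-\gamma_s)|\le\frac{A\sqrt\eta\,w}{M}, \tag{H2}$$

$$\Big|\int_j^{j+1}U_t^TE_1\dot\gamma_t\,dt\Big|\ge\frac{\epsilon_1\sqrt n}{A}. \tag{H3}$$

*There are $c_0,\eta_0>0$, depending only on $A$, such that the following holds when $\eta\le\eta_0$. Put $\rho=c_0\lambda/\sqrt n$, $Z=\sqrt{c_0\eta/(8A)}$ and*
$$V_t=\{\gamma_t+U_ta+ze:\ 0\le z\le Z,\ |a|\le\rho z/Z\}.$$
*Then the solution of (11) from $\gamma_0$ is admissible, and $\langle e,\hat y_M\rangle\ge Z/2$.*

*Proof.* The family $V_t$ is $C\sqrt n$-Lipschitz. Write $\hat y_t=\gamma_t+T_tq_t$, where $q=(a,z)$ and $T_tq=U_ta+ze$. Put
$$\nu=(\nu_a,\nu_z)=T^TB\dot{\hat y}=\dot q+T^TE_1\dot{\hat y}.$$
By (11), $\langle\nu_s,q'-q_s\rangle\ge0$ for every $q'$ in the truncated cone. Taking $q'=q_{s'}$ and letting $s'\to s$ from both sides gives $\langle\nu,\dot q\rangle=0$ almost everywhere. Hence $|\dot q|\le C\epsilon_1\sqrt n$.

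*Admissibility.* For $v=\gamma_t+T_tq'\in V_t$ with $q'=(a',z')$, write
$$v-\hat y_s=T_s(q'-q_s)+D_1+D_2,\qquad D_1=\gamma_t-\gamma_s,\quad D_2=(U_t-U_s)a'.$$
The first term pairs nonnegatively with $B\dot{\hat y}_s$. For the others, orthogonality gives

$$\begin{aligned}\langle B\dot{\hat y}_s,D_1+D_2\rangle={}&\langle\dot\gamma_s,D_1\rangle+\langle\dot U_sa_s,U_ta'\rangle+\langle E_1(\dot\gamma_s+\dot U_sa_s),D_1\rangle\\&+\langle T_s\dot q_s+E_1\dot{\hat y}_s,D_2\rangle+\langle E_1T_s\dot q_s,D_1\rangle.\end{aligned}$$

The first term is at least $\mathcal S/32$ by (12). The absolute values of the others are at most, in order:

- $c_0^2A\mathcal S$, by (H1);
- $A\sqrt\eta\,w/M$, by (H2);
- $C\epsilon_1\sqrt n\,\rho w\le C\eta w/M$, since $|D_2|\le2\rho w$;
- $C\epsilon_1^2\sqrt n\,w\le C\eta^{3/2}w/M$, since $\lambda\ge M^{-1/2}$.

As $w/M\le\mathcal S$, the total is nonnegative for small $c_0$ and $\eta_0$.

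*Drift.* While $z<Z$, every direction of the untruncated cone is feasible. Hence $\nu_z\ge(\rho/Z)|\nu_a|$. Also, for all $s<t$,

$$\Big|\int_s^t\nu_z-(z_t-z_s)\Big|=|\langle e,E_1(\hat y_t-\hat y_s)\rangle|\le C\epsilon_1\le Z/2, \tag{14}$$

provided $\eta_0$ is small. We have $\nu_a=\dot a+U^TE_1(\dot\gamma+\dot Ua+T\dot q)$, together with $\rho=c_0\epsilon_1\sqrt n$ and $n\epsilon_1\le1$. So (H3) gives
$$\Big|\int_j^{j+1}\nu_a\Big|\ge\frac{\epsilon_1\sqrt n}A-2\rho-2n\epsilon_1\rho-C\epsilon_1^2\sqrt n\ge\frac{\epsilon_1\sqrt n}{2A}.$$
If $z<Z$ throughout $[0,M]$, then
$$\int_0^M\nu_z\ge\frac\rho Z\cdot\frac{M\epsilon_1\sqrt n}{2A}=\frac{c_0\eta}{2AZ}=4Z,$$
which contradicts (14). So $z$ reaches $Z$. After the last time it does so, $\nu_z\ge0$, and (14) gives $z_M\ge Z/2$. ∎

In both applications below, $\epsilon_1$ is of order $\sqrt{r/p}$, so $n\le p$. Pad $\psi$ with zeros so that $m=\lceil C\log^3p\rceil$. We verify (H1)–(H3) for any $M\le cr/m$ with $\eta$ sufficiently small. The constant $A$ does not depend on $M$.

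**A loss fixed in advance.** Take $\epsilon_1=\epsilon$, $\lambda=M^{-1/2}$ and $d=\lfloor r/4\rfloor$. Place $\mathcal X$, $\mathcal U=\mathbb R^d\oplus\mathbb R^d$ and $e$ on disjoint sets of coordinates, and put
$$U_ta=(a\cos nt,\ a\sin nt).$$
The sets $V_t$ are then deterministic. Since $\dot U_s^TU_t=n\sin(nu)I$, (H1) holds.

The vectors $\dot\gamma_s$ and $\gamma_t-\gamma_s$ lie in the span of at most four blocks $e_j\otimes\mathbb R^m$. At most $M^2$ such spans occur. Except with probability $2M^2e^{-m}$, the compression of $F$ to each of them has norm at most $C\sqrt{m/p}\le C\epsilon\lambda$. Also $E+F=F^2B$ has norm at most $2\epsilon^2\le2\epsilon\lambda$. The left side of (H2) is therefore at most
$$C\epsilon\lambda\sqrt n\,w=C\sqrt\eta\,w/M.$$

For (H3), put $v_1=\int_j^{j+1}\cos(nt)\dot\gamma_t\,dt$ and $v_2=\int_j^{j+1}\sin(nt)\dot\gamma_t\,dt$. By (13), $|v_1|+|v_2|\ge c\sqrt n$. Let $G_0,G_1,G_2$ be the rows of $G$ belonging to $\mathcal X$ and to the two halves of $\mathcal U$. Then
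$$\int_j^{j+1}U_t^TF\dot\gamma_t\,dt=\tfrac1p\big(G_1G_0^Tv_1+G_2G_0^Tv_2\big).$$
Given $G_0$, this is a centered Gaussian vector with covariance $p^{-1}(v_1^TWv_1+v_2^TWv_2)I_d$. On $\mathcal G$ its norm is at least $c\epsilon\sqrt n$ for every $j$, outside an event of probability $Me^{-cr}$. Replacing $F$ by $-E$ changes it by at most $C\epsilon^2\sqrt n$. This proves (H3).

**A loss chosen after the model.** By (9) and the chi-squared tail bound, outside an event of probability $Cre^{-cr}$ we have
$$\|F\|\le\epsilon,\qquad \operatorname{tr}F^2\ge cr^2/p,\qquad |\operatorname{tr}F|\le r/\sqrt p .$$
The positive and negative parts of $F$ then each have trace at least $cr\sqrt{r/p}$. It follows that, for $\epsilon_1=c\sqrt{r/p}$, the matrix $E$ has at least $cr$ eigenvalues above $\epsilon_1$ and at least $cr$ below $-\epsilon_1$.

Pair these eigenvectors, one of each sign. The span of a pair contains a unit vector $v$ with any prescribed value of $\langle v,Ev\rangle$ in $[-\epsilon_1,\epsilon_1]$. So every symmetric matrix of size at most $cr$ and norm at most $\epsilon_1$ is a compression of $E$.

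Take $\lambda=1$, $d=1$, $\mathcal U=\mathbb R^{M+1}\otimes\mathbb R^2$ and
$$U_t=\sigma_t\otimes(-\sin nt,\cos nt).$$
Embed $\mathcal X\oplus\mathcal U\oplus\mathbb Re$ so that $E_1/\epsilon_1$ swaps $\mathcal U$ with the copy of $\mathbb R^{M+1}\otimes\mathbb R^2$ that contains $\xi$, and vanishes on the remaining directions.

Then $\dot U_s^TU_t=\kappa'\cos nu+n\kappa\sin nu$, which gives (H1). The first term of (H2) vanishes. By (13), the second is at most $C\epsilon_1w=C\eta w/M$. Finally, (13) gives $U_t^TE_1\dot\gamma_t=\frac12\epsilon_1\sqrt n\,b_t$, which proves (H3).

**Conclusion.** In each case, take the largest $M\le cr/m$ for which $\eta\le\eta_0$. The assumptions $p\ge Cr$ and $r\ge C\log^3p$ ensure that $M=1$ is allowed, and that the failure probabilities sum to at most $1/p$. In the two cases, respectively,
$$\eta\ge c\min\Big\{1,\frac{r}{\sqrt{pm}}\Big\}\qquad\text{and}\qquad \eta\ge c\min\Big\{1,\frac{r^{3/2}}{m\sqrt p}\Big\}.$$

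Apply Lemma 3 with $x_0=\gamma_0$, $\Gamma=C\sqrt n$ and $N=\lceil CM/\epsilon_1^2\rceil$. Since $nM^2/\eta=M/\epsilon_1^2$, its error is at most $Z/8$ for a large enough constant in $N$. Since $N\le Cp/m$, the loss has $h/\mu\le e^p$.

For $W=I$, the curve $\gamma$ itself is admissible by (12), and $\langle e,\gamma_M\rangle=0$. For the random $W$, Lemma 5 gives an admissible curve with $\langle e,\hat y_M\rangle\ge Z/2$. The same loss serves both flows, so
$$|y_\infty-x_\infty|\ge Z/4\ge c\sqrt\eta .$$
Finally, replace $f$ by $d_0^{-2}f(d_0\,\cdot)$ and $x_0$ by $x_0/d_0$, where $d_0\le C$ is as in Lemma 3. This puts $x_0$ within distance 1 of a minimizer, preserves $h/\mu$, and changes the discrepancy by a constant factor. Parts (b) and (c) follow. ∎
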